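# The memory cost of high dimensional clustering and the optimality of Influential Features PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $n$ subjects from $p\gg n$ features with unknown noise variances, where $s$ features are useful and each has strength $u$. Influential Features PCA (IF-PCA) screens the features one at a time and then applies PCA. Its screening step needs $u\gg n^{-1/6}$, although useful features are visibly correlated as soon as $u\gg n^{-1/4}$.

We show that this gap is the price of small memory. Take any algorithm, of unlimited running time, that makes $p^{o(1)}$ passes over the features. Below the screening threshold, it needs $p^{1-o(1)}/(s^2u^4)$ bits to beat a constant guess. This exceeds $n$ exactly when the signal is also below the threshold of classical PCA. Hence the phase diagram of IF-PCA is optimal among such algorithms with $np^{o(1)}$ bits, which include sparse $k$-means, EM and thresholded power iteration. No hardness conjecture is used.

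For $u\gg n^{-1/4}$ we find the exact memory exponent, including its dependence on the signal constant at the screening threshold. The main tool is a new communication lower bound for finding a hidden string from weakly correlated copies placed among decoys.

## 1. Introduction

Suppose $n$ subjects come from $K$ classes with hidden labels $y_1,\dots,y_n$, and $p\gg n$ features are measured on each subject:
$$X_i(j)=\bar\mu(j)+\sigma(j)\,[\,u\,m_j(y_i)+Z_i(j)\,],\qquad Z_i(j)\overset{iid}{\sim}N(0,1).\tag{1.1}$$
The function $m_j$ on $\{1,\dots,K\}$ is the *profile* of feature $j$. It vanishes for all but about $s$ features, which we call *useful*. The strength $u$ is small. The parameters $\bar\mu(j)$ and $\sigma(j)$ are unknown and vary with $j$, as they do for genes on a microarray. The goal is to recover the labels.

Jin and Wang (2016) proposed IF-PCA for this problem. It keeps the features that look non-normal and applies PCA to them. They found that screening becomes effective at $u\approx n^{-1/6}$, or at $u\approx n^{-1/8}$ for two balanced classes. They also raised the possibility that more elaborate screening could do better.

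There is good reason to suspect so. Two useful features have correlation of order $u^2$, which is visible once $u\gg n^{-1/4}$. If the variances were known, a $\chi^2$-score would reach that level one feature at a time. So is $n^{-1/6}$ an artifact of one method, which a cleverer score or a few rounds of iteration would remove?

We prove that it is not, and we compute how much memory it takes to go below it.

### 1.1. Scanning algorithms

**Definition 1.1.** A *scanning algorithm* with $M$ bits and $T$ passes keeps a state in $\{0,1\}^M$. In each pass it reads columns $1,\dots,p$ of the data matrix in order. On reading a column, it replaces the state by an arbitrary measurable function of the state, the whole column, the current time and a random seed. Its output $\hat y$ is a function of the final state and the seed.

Computation and the seed are free. Only the information carried from one feature to the next is limited.

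Many methods for $p\gg n$ keep a few numbers per subject, and update them by summing one contribution from each feature. Examples are sparse $k$-means (Witten and Tibshirani, 2010), penalized EM with diagonal covariance, and thresholded power iteration (Ma, 2013). Feature weights need not be stored, because they can be recomputed when the column is read. With $p^{o(1)}$ iterations and $p^{o(1)}$ digits of precision, these are scanning algorithms with $np^{o(1)}$ bits and $p^{o(1)}$ passes.

### 1.2. IF-PCA and an anchored variant

Let $W(j)\in\mathbb R^n$ be column $j$, centered by its sample mean and divided by its sample standard deviation, so that $\|W(j)\|^2=n-1$. The Kolmogorov–Smirnov (KS) score $\psi_j$ is $\sqrt n$ times the sup-distance between the empirical CDF of $W(j)$ and the standard normal CDF $\Phi$. If the variances are known, we use the true standard deviation in $\psi_j$. For a threshold $t$, IF-PCA has two steps.

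- **IF.** Select $\hat S=\{j:\psi_j\ge t\}$.
- **PCA.** Apply $k$-means to the $K-1$ leading left singular vectors of $(W(j))_{j\in\hat S}$.

The choice $t=0$ gives classical PCA.

*Anchored IF-PCA* replaces the IF step as follows. It uses $u$, $s$, a parameter $q>0$, and the Hermite polynomial $H_d$ whose order is defined in Section 2.2. Say that features $j$ and $j'$ *match on $n'$ subjects* if $|\sum_{i\le n'}W_i(j)W_i(j')|\ge n'u^2/\log p$.

- **A-1.** Call $j$ a *candidate* if $(n\,d!)^{-1/2}|\sum_iH_d(W_i(j))|\ge\sqrt{2q\log p}$. In the first pass, store the first $n_0=\lceil u^{-4}\log^4p\rceil$ entries of each candidate. Discard them $\lceil (p/s)\log^2p\rceil$ features later.
- **A-2.** The *anchor* is the first incoming feature that matches a stored candidate on $n_0$ subjects. Store it in full.
- **A-3.** Let $\hat S$ be the set of features that match the anchor on $n$ subjects.

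Re-screening by correlation is an idea from sparse PCA (Birnbaum et al., 2013). The sliding buffer is the usual algorithm for the needle problem, discussed next.

### 1.3. Connection to sparse PCA and the needle problem

With known variances, (1.1) is close to the spiked model of sparse PCA. For that case Jin, Ke and Wang (2017) conjectured a boundary for tractable clustering. The evidence for it comes from statistical query bounds (Fan et al., 2018), reductions from a variant of planted clique (Brennan and Bresler, 2019) and low-degree polynomials (Löffler, Wein and Bandeira, 2022). Verzelen and Arias-Castro (2017) studied statistical limits with unknown covariance. None of this explains $n^{-1/6}$ in (1.1), because the range $n^{-1/4}\ll u\ll n^{-1/6}$ is solvable in polynomial time.

The closest work concerns the *needle problem*, in which $s$ of $p$ stream items are exact copies of a hidden item. Lovett and Zhang (2023) and Braverman et al. (2024) showed that detection needs $MT\gtrsim p/s^2$. Garg et al. (2026) extended this to general planted distributions whose average has a bounded likelihood ratio. Applied to whole columns, their theorem gives a bound of at most the same order.

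The quantity $p/s^2$ does not grow as the signal weakens. It is smaller than the $n$ bits needed to hold the labels whenever $s>\sqrt{p/n}$. The missing factor is $u^{-4}$, which is the two-party cost of detecting a correlation $u^2$ (Chakrabarti and Regev, 2012; Hadar et al., 2019). We prove that the two costs multiply, with many parties and many rounds.

For memory bounds on streams of subjects rather than features, see Dagan and Shamir (2018) and Dudeja and Hsu (2024).

### 1.4. Summary and contributions

Table 1 summarizes the results in the main setting of Jin and Wang.

**Table 1.** Memory needed with $p^{o(1)}$ passes, up to factors $p^{o(1)}$. The variances are unknown, the profiles are skewed, and $su^2,\,nu^2\gg1$.

| Signal strength | Bits | Attained by |
|---|---|---|
| $u\gg n^{-1/6}$ | $n$ | IF-PCA |
| $u^4\gg p/(ns^2)$ | $n$ | IF-PCA with $t=0$ |
| $n^{-1/4}\ll u\ll n^{-1/6}$ and $u^4\ll p/(ns^2)$ | $p/(s^2u^4)\gg n$ | anchored IF-PCA |
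| $u\ll n^{-1/4}$ and $u^4\ll p/(ns^2)$ | at least $p/(s^2u^4)\gg n$ | exact order open |

There are three contributions.

1. The phase diagram of IF-PCA is optimal among scanning algorithms with near-linear memory. With known variances, this establishes the boundary of Jin, Ke and Wang for that class.
2. We find the exact memory exponent above $n^{-1/4}$, including inside the window $nu^6\asymp\log p$.
3. We prove a communication bound for noisy needles (Theorem 2.3), which does not depend on the Gaussian model.

### 1.5. Content and notations

Section 2 states the results and proves the main theorems. Section 3 discusses their scope. The communication bound and three lemmas are proved in the appendix.

We write $L_p$ for a generic factor bounded by a power of $\log p$, and $c,C$ for positive constants. The standard normal density is $\phi$, and $H_l$ is the monic Hermite polynomial of degree $l$. KL is relative entropy, $\mathrm I$ is mutual information, and $\mu(f)=\int f\,d\mu$.

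## 2. Main results

Sections 2.1–2.2 set up the model, and Sections 2.3–2.4 give the theorems and corollaries. Section 2.5 states the communication bound. Section 2.6 collects the facts we need about the Gaussian model, and Section 2.7 combines them.

### 2.1. The asymptotic model

Fix $K\ge2$ and positive class probabilities $\delta=(\delta_1,\dots,\delta_K)$. The labels are iid from $\delta$. For profiles, put $\langle m,m'\rangle=\sum_k\delta_km(k)m'(k)$. Fix a finite set $\mathcal M$ of profiles with $\langle m,1\rangle=0$ and $\langle m,m\rangle=1$, spanning a space of dimension $K-1$.

Independently for each $j$, the profile $m_j$ is zero with probability $1-\epsilon$. Otherwise it is drawn from a fixed law with support $\mathcal M$. For fixed $\theta,\vartheta\in(0,1)$, let
$$n=p^\theta,\qquad \epsilon=p^{-\vartheta},\qquad s=p\epsilon,\qquad u=p^{-\alpha+o(1)}.$$

With *unknown variances*, $\bar\mu(j)\in[-1,1]$ and $\sigma(j)\in[1/2,2]$ are arbitrary and may depend on the profiles. With *known variances*, $\sigma(j)\equiv1$.

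We prove the lower bound for the *reference instance*, in which $\bar\mu\equiv0$. With unknown variances, it has $\sigma(j)=(1+u^2)^{-1/2}$ for useful features and $\sigma(j)=1$ otherwise, so every feature has variance one.

Let $\mathrm{Err}(\hat y,y)$ be the fraction of wrong labels, minimized over permutations of the classes. A constant guess achieves about $1-\delta_{\max}$. An algorithm is *consistent* if $\mathrm{Err}\to0$ in probability, uniformly over $(\bar\mu,\sigma)$.

### 2.2. Regularity conditions and related notations

Throughout, we assume
$$0<\alpha<\tfrac12\min\{\theta,\,1-\vartheta\}.\tag{2.1}$$
This says that $nu^2$ and $su^2$ grow polynomially. Thus the useful features could be found if the labels were known, and conversely.

With unknown variances, put $h_l(m)=EH_l(m(y_1))$, so that $h_1=h_2=0$. Let $d\ge3$ be the first index with $h_d(m)\ne0$. We assume $d$ is the same for all $m\in\mathcal M$. Skewed profiles have $d=3$, and two balanced classes have $d=4$.

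With known variances, put $h_l(m)=E[m(y_1)^l]$ and $d=2$.

In both cases let $\kappa=\max_m|h_d(m)|$. We assume that the limit
$$r=\lim_{p\to\infty}\frac{n\kappa^2u^{2d}}{2\,d!\,\log p}\in[0,\infty]$$
exists. It measures how visible a single useful feature is. Define
$$\rho=4\alpha+\vartheta-\big(\sqrt r+\sqrt{1-\vartheta}\big)^2,\tag{2.2}$$
with $\rho=-\infty$ if $r=\infty$. When $r=0$, we have $p^\rho=p^{1+o(1)}/(s^2u^4)$.

**Remark.** Here is the intuition for (2.2). A stored feature takes $u^{-4}$ bits, and must wait $p/s$ steps to meet a useful feature. One memory slot therefore tests $s$ features per pass. About $p^{1-(\sqrt r+\sqrt{1-\vartheta})^2}$ features score higher than the best useful one, and all of them must be tested.

### 2.3. Main theorems: matching bounds on memory

**Theorem 2.1.** *Consider the reference instance, with known or unknown variances, and suppose $r<\infty$. Fix $c,\eta>0$. Every scanning algorithm with $T\le1/u$ and $T^4M\le p^{\rho-c}$ satisfies*
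$$P\big(\mathrm{Err}(\hat y,y)\le1-\delta_{\max}-\eta\big)\to0 .$$

**Theorem 2.2.** *The following methods are consistent and can be run in $O(\log p)$ passes.*

*(a) IF-PCA, with $O(n\log p)$ bits, if $r=\infty$ or $4\alpha+2\vartheta-1<\theta$. In the first case take $t=C_0\sqrt{\log p}$ for a large constant $C_0$. In the second take $t=0$.*

*(b) Anchored IF-PCA with a suitable $q$, with $p^{\max\{\theta,\rho\}+c}$ bits for any fixed $c>0$. Here we assume that the variances are unknown, $r<\infty$, $\alpha<\theta/4$, and no two profiles in $\mathcal M$ are orthogonal.*

The last condition in (b) is automatic when $K=2$.

### 2.4. Two corollaries and a phase transition

Let $\rho^*$ be the infimum of all $\gamma$ such that some scanning algorithm with $p^\gamma$ bits and $p^{o(1)}$ passes is consistent. For a fixed $\hat y$, Hoeffding's inequality gives
$$P\big(\mathrm{Err}(\hat y,y)\le1-\delta_{\max}-\eta\big)\le K!\,e^{-2n\eta^2}.\tag{2.3}$$
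Given its seed, an algorithm has at most $2^M$ outputs. Hence $\rho^*\ge\theta$ always. The next two statements now follow directly from the theorems.

**Corollary 2.1 (optimality of IF-PCA).** *With known or unknown variances, let*
$$\alpha^*=\max\Big\{\frac{\theta}{2d},\ \frac{1+\theta-2\vartheta}{4}\Big\}.$$
*If $\alpha<\alpha^*$, IF-PCA is consistent with $O(n\log p)$ bits and $O(\log p)$ passes. If $\alpha>\alpha^*$, there is a $c>0$ such that no scanning algorithm with $np^c$ bits and $p^c$ passes beats a constant guess on the reference instance.*

For $d=2$, this curve gives the two middle segments of the boundary in Theorem 1.3 of Jin, Ke and Wang (2017). Those are the segments on which their boundary differs from the statistical limit.

**Corollary 2.2 (exact memory exponent).** *Suppose the variances are unknown, $\alpha<\theta/4$, and no two profiles are orthogonal. Then*
$$\rho^*=\max\Big\{\theta,\ 4\alpha+\vartheta-\big(\sqrt r+\sqrt{1-\vartheta}\big)^2\Big\}.$$
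*In particular, at the screening threshold $\alpha=\theta/(2d)$, we have $\rho^*=\theta$ if and only if*
$$\sqrt r\ \ge\ \sqrt{(\vartheta-\theta+2\theta/d)_+}-\sqrt{1-\vartheta}.$$

### 2.5. The noisy needle problem

A *string* is an element of $\{1,\dots,K\}^n$, and $\pi=\delta^{\otimes n}$. Let $\mathcal T_v$ be the channel that keeps each symbol with probability $v$ and otherwise redraws it from $\delta$.

Draw $y\sim\pi$. There are $B$ players, and player $b$ holds a block of strings $\mathbf x_b=(x_{b1},\dots,x_{bN_b})$. At a uniform hidden position $A_b$, the block contains a *needle* drawn from $\mathcal T_v(y,\cdot)$. Its other strings are *decoys* drawn from $\pi$. Given $y$, all these draws are independent.

A protocol has $T$ rounds. In each round the players speak in order, and each posts $M$ bits that everyone can read. Put $\omega=\sum_b1/N_b$.

**Theorem 2.3.** *Let $R$ be a power of two with $R\ge4\log(BT+\max_bN_b+1)$, and let*
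$$R\le D\le\frac{\delta_{\min}^2}{512\,R^3Tv^2}.\tag{2.4}$$
*If a deterministic protocol always outputs a set $\hat{\mathcal Y}$ with $\pi(\hat{\mathcal Y})\le e^{-D}$, then*
$$P(y\in\hat{\mathcal Y})\le\frac CR+C\sqrt{\frac{v^2\,T^3R^3(M+R)\,\omega}{D}},$$
*where $C$ depends only on $\delta$.*

With $D$ as large as allowed, success requires $M\gtrsim v^{-4}/\omega$, up to powers of $T$ and $R$.

The proof, in Appendix A, has to close a circle.

- If the transcript carries much less than $v^{-2}$ bits about $y$, no player can locate the needle.
- If no player can locate the needle, only a $1/N_b$ share of what player $b$ reveals concerns it.
- Each bit about a needle yields only about $v^2$ bits about $y$.

The main obstacle is that a player speaks repeatedly, so the transcript depends on that player's own block.

### 2.6. Marginal scores and post-selection eigen-analysis

In the reference instance, let $g_{m,k}$ be the density of an entry with profile $m$ and label $k$. Put $\bar g_m=\sum_k\delta_kg_{m,k}$. The following lemmas are proved in Appendix B.

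**Lemma 2.1.** *In $L^a(\phi)$, for every fixed $a<\infty$,*
$$\bar g_m/\phi=1+h_d(m)u^dH_d/d!+O(u^{d+1}).$$
*If $r<\infty$ and $\Gamma=p^{r+2\sqrt{r(1-\vartheta)}+c}$ with $c>0$, then the event $\{\bar g_m^{\otimes n}>\Gamma\phi^{\otimes n}\}$ has probability $o(1/s)$ under $\bar g_m^{\otimes n}$.*

**Lemma 2.2.** *(a) Suppose $r=\infty$ and $C_0$ is large. With probability tending to one, $\{j:\psi_j\ge C_0\sqrt{\log p}\}$ is the set of useful features.*

*Under the assumptions of Theorem 2.2(b), two more statements hold.*

*(b) With probability tending to one, for $n'\in\{n_0,n\}$, two distinct features match on $n'$ subjects if and only if both are useful.*

*(c) Condition on labels whose class counts are within $\sqrt n\log p$ of their means. A useless feature is a candidate with probability $p^{-q+o(1)}$. A feature with $|h_d(m_j)|=\kappa$ is a candidate with probability $p^{-(\sqrt q-\sqrt r)_+^2+o(1)}$.*

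Let $P_0=I_n-\mathbf 1\mathbf 1'/n$ and $\hat G_S=\sum_{j\in S}[W(j)W(j)'-P_0]$.

**Lemma 2.3.** *Let $S$ be the set of useful features. If $4\alpha+2\vartheta-1<\theta$, we may instead take $S=\{1,\dots,p\}$. With probability tending to one, $\hat G_S$ has $K-1$ positive eigenvalues of order $snu^2$, and all others are $O(p^{-c}snu^2)$. The PCA step applied to $S$ is consistent.*

### 2.7. Proofs of the main results

**Proof of Theorem 2.1.** We build the data from noisy needles. Put $v=u\log p$ and $\Gamma=p^{r+2\sqrt{r(1-\vartheta)}+c/2}$.

*Step 1: from strings to columns.* We use a conversion of the kind found in Ma and Wu (2015). The function
$$\tilde g_{m,k}=\bar g_m+(g_{m,k}-\bar g_m)/v$$
integrates to one. It is positive on $|z|\le\log^{3/4}p$, because there $|g_{m,k}/\bar g_m-1|\le Cu\log^{3/4}p<v$. Its negative part therefore has mass smaller than any power of $p$.

To convert a string, draw a profile $m$ from the law on $\mathcal M$. Then replace each symbol $k$ by a draw from the normalized positive part of $\tilde g_{m,k}$. We have
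$$\sum_k\delta_k\tilde g_{m,k}=\bar g_m,\qquad v\,\tilde g_{m,y_i}+(1-v)\bar g_m=g_{m,y_i}.$$
So a decoy becomes a draw from $\bar g_m^{\otimes n}$, and a needle becomes a useful feature with profile $m$. The total variation error over the whole matrix is $o(1)$.

*Step 2: thinning.* Let $g^*$ be the average over $m$ of $\bar g_m^{\otimes n}1\{\bar g_m^{\otimes n}\le\Gamma\phi^{\otimes n}\}$. Let $\phi^*$ be the density proportional to $\phi^{\otimes n}-g^*/\Gamma$, which is nonnegative.

Independently, each of the $p$ positions receives a needle with probability $\epsilon$, a decoy with probability $(1-\epsilon)/\Gamma$, and nothing otherwise. Convert each string as in Step 1. If the result has $\bar g_m^{\otimes n}>\Gamma\phi^{\otimes n}$, or if the position is empty, use a draw from $\phi^*$ instead.

Up to the error in Step 1, a position without a needle then has density $g^*/\Gamma+(1-\int g^*/\Gamma)\phi^*=\phi^{\otimes n}$. By Lemma 2.1, no needle is replaced, with probability $1-o(1)$. The joint law of labels and data is thus within $o(1)$ of the reference instance.

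*Step 3: blocks.* Following Lovett and Zhang (2023), we cut the occupied positions into random intervals. Start from the whole list, and bisect any interval that contains at least two needles. Given the final intervals and their needle counts, the needles are independent and uniform in their intervals. The intervals with one needle are the blocks.

A position is occupied with probability $\epsilon_1\ge1/\Gamma$. An occupied position holds a needle with probability $\epsilon_2=\epsilon/\epsilon_1$. An interval $J$ with sibling $J'$ can be a block only if both contain needles, which has probability at most $\epsilon_2^2|J||J'|$. The whole list contributes at most $\epsilon_2$ to $E\omega$. Summing over the $O(\log p)$ levels,
$$E\omega\le\epsilon_2+C\epsilon_2^2\,p\epsilon_1\log p\le Cp\epsilon^2\Gamma\log p .$$

*Step 4: the protocol.* Condition on the occupied positions, the intervals and their counts, the strings outside the blocks, the conversion randomness and the seed. What remains is the noisy needle problem. The players simulate the algorithm by posting its state in turn. If there are no blocks, $\hat y$ is independent of $y$ and (2.3) applies directly.

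Take $R\asymp\log p$, and let $D$ equal the upper bound in (2.4). Then $D\ge R$ because $T\le1/u$, and $D=o(n)$ by (2.1). By (2.3), the set $\hat{\mathcal Y}=\{y':\mathrm{Err}(\hat y,y')\le1-\delta_{\max}-\eta\}$ has measure at most $e^{-D}$. Theorem 2.3 and Jensen's inequality give
$$P(y\in\hat{\mathcal Y})\le o(1)+L_p\big(u^4T^4M\,p\epsilon^2\Gamma\big)^{1/2}.$$
Since $u^4p\epsilon^2\Gamma=p^{-\rho+c/2+o(1)}$, the right side tends to zero. ∎

**Proof of Theorem 2.2.** Suppose membership in $\hat S$ can be decided from the current column and the memory. Then one pass multiplies $\hat G_{\hat S}$ by an $n\times(K-1)$ matrix. The leading eigenvectors of $\hat G_{\hat S}$ are the singular vectors used in the PCA step. Under the eigengap of Lemma 2.3, subspace iteration from a random start finds their span to accuracy $o(1)$. It needs $O(\log p)$ passes and $O(\log p)$ bits per entry. Together with Lemma 2.2(a), this proves (a).

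For (b), take $q<(\sqrt r+\sqrt{1-\vartheta})^2$. Given the labels, the normalized columns are iid. By Lemma 2.2(c) and Chernoff bounds, the following hold with probability tending to one:

- some useful feature among the first $p/2$ is a candidate;
- every window of $\lceil(p/s)\log^2p\rceil$ features contains a useful feature;
- every such window contains at most $p^{(\vartheta-q)_++o(1)}$ candidates.

By Lemma 2.2(b), an anchor is found, it is useful, and $\hat S$ is the set of useful features. Lemma 2.3 gives consistency. The memory used is $L_pn+p^{4\alpha+(\vartheta-q)_++o(1)}$. Since $4\alpha<\theta$, the claim follows by taking $q$ close to its upper limit. ∎

## 3. Connections and extensions

The results support the preference of Jin and Wang for a simple method. With near-linear memory and few passes, no other score and no iterative refinement improves the exponent of the signal strength that IF-PCA requires. Normalized columns do not depend on $(\bar\mu,\sigma)$. So for methods that use only these columns, the unknown-variance bound holds at every value of the nuisance parameters.

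Our bounds concern memory and passes. They do not imply a bound on running time. The proof also uses the fact that the features are read in the same order in every pass, so it does not cover random access.

Three questions remain open. For $u\ll n^{-1/4}$, we locate where superlinear memory becomes necessary, but not how much is sufficient. With known variances, we have no matching algorithm inside the window $nu^4\asymp\log p$. Finally, the power $T^4$ in Theorem 2.1 is probably not optimal.

## Appendix A: Proof of Theorem 2.3

Notation introduced here is local to this appendix. The channels $\mathcal T_v$ are reversible for $\pi$ and satisfy $\mathcal T_v\mathcal T_{v'}=\mathcal T_{vv'}$. Let $L_y$ be the density of $\mathcal T_v(y,\cdot)$ with respect to $\pi$. Then $\int\nu(y)L_y(x)\pi(dy)=\mathcal T_v\nu(x)$. Write $\mathcal T$ for $\mathcal T_{1/4}$ acting on a whole block.

### A.1. Regular laws

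We first make the conditional law of each block concentrated, at a small cost in information. The decomposition is in the spirit of Austin (2020). Fei, Minzer and Wang (2025) combine a different decomposition with hypercontractivity in a streaming bound.

For a law $\mu$ on blocks of $N$ strings, let
$$\Psi(\mu)=\mathrm{KL}(\mu\mathcal T\|\pi^N)-\tfrac12\mathrm{KL}(\mu\|\pi^N).$$
The channel $\mathcal T$ keeps each symbol with probability $1/4$. By convexity and Han's inequality, $\mathrm{KL}(\mu\mathcal T\|\pi^N)\le\frac14\mathrm{KL}(\mu\|\pi^N)$. Hence
$$\mathrm{KL}(\mu\|\pi^N)\le-4\Psi(\mu).\tag{A.1}$$
Call $\mu$ *regular* if it maximizes $\Psi$ among laws carried by its support. By (A.1), $\pi^N$ is regular.

**Lemma A.1.** *Let $\mu$ be regular.*

*(a) If $\mathbf x\sim\mu$ and $\mathbf x'\sim\mathcal T(\mathbf x,\cdot)$, then $\mathrm{Var}(E[g(\mathbf x')|\mathbf x])\le\frac12\mathrm{Var}(g(\mathbf x'))$ for every $g$.*

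*(b) Partition the support of $\mu$ into at most $2^M$ cells. Then $\mu$ is a finite mixture $\sum_lw_l\mu_l$ of regular laws, each carried by one cell, with*
$$\sum_lw_l\Psi(\mu_l)\ge\Psi(\mu)-(M+1)/2.$$
*The pieces with $\Psi(\mu_l)<\Psi(\mu)-(M+R)/2$, which we call exceptional, have total weight at most $e^{-R}$.*

**Proof.** The law $\mu$ is an interior maximum on the simplex over its support, so the derivative of $\Psi$ along that simplex vanishes. Therefore, for every $\mu'\ll\mu$,
$$0\ge\Psi(\mu')-\Psi(\mu)=\mathrm{KL}(\mu'\mathcal T\|\mu\mathcal T)-\tfrac12\mathrm{KL}(\mu'\|\mu).\tag{A.2}$$
Take $\mu'=(1+\tau f)\mu$ with $\mu(f)=0$, and let $\tau\to0$. This gives $\mathrm{Var}(E[f(\mathbf x)|\mathbf x'])\le\frac12\mathrm{Var}(f(\mathbf x))$. Passing to the adjoint gives (a).

For (b), treat each cell separately, starting with the restriction of $\mu$ to the cell as the remainder. Choose $\mu_l$ to maximize $\Psi$ among laws carried by the support of the remainder. This law is regular. Subtract the largest multiple $w_l\mu_l$ that leaves the remainder nonnegative. The support shrinks each time, so the process ends.

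Let $\tau_l$ be the mass of the remainder when $\mu_l$ is chosen. Applying (A.2) to the normalized remainder gives
$$\Psi(\mu_l)\ge\Psi(\mu)-\tfrac12\log(1/\tau_l).$$
For any $\tau$, the pieces with $\tau_l<\tau$ weigh at most $\tau$ per cell, and so at most $2^M\tau$ in all. Thus $\log(1/\tau_l)$ is stochastically dominated by $M\log2$ plus a standard exponential variable. Both claims follow. ∎

### A.2. Moments under a regular law

**Lemma A.2.** *Let $\mu$ be regular and assume (2.4). For $a\le N$, let $\nu_a\ge0$ be a function on strings. Put $F_a(\mathbf x)=\mathcal T_v\nu_a(x_a)$ and $z_a=\mu(F_a)$, and suppose $\|\nu_a\|_\infty\le e^{2D}z_a$. Write $\bar F$ and $\bar z$ for the averages over $a$. Then, in $L^R(\mu)$,*
$$\|F_a\|_R^R\le e^{1/T}z_a^R,\qquad \|\bar F\|_R^2\le\bar z^2+\frac{CR^2}{N^2}\sum_az_a^2.\tag{A.3}$$

**Proof.** Let $(\mathbf x,\mathbf x')$ be as in Lemma A.1(a).

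*Step 1: doubling, in the manner of Aida and Stroock (1994).* Let $G(\mathbf x')\ge0$ and $F=E[G|\mathbf x]$. Suppose $\|G\|_q^2\le\|F\|_q^2+\Delta$ for $q=1,2,4,\dots,R$. We claim that
$$\|F\|_R^2\le(EF)^2+4R\Delta.\tag{A.4}$$
Put $f_q=\|F\|_q^2$. For $q\ge2$, Jensen's inequality and Lemma A.1(a) give
$$EF^q\le E\big(E[G^{q/2}|\mathbf x]\big)^2\le\tfrac12EG^q+\tfrac12(EG^{q/2})^2.$$
Hence $2f_q^{q/2}\le(f_q+\Delta)^{q/2}+(f_{q/2}+\Delta)^{q/2}$. If $\tau=\Delta/f_q\le1/(2q)$, then
$$(f_{q/2}/f_q+\tau)^{q/2}\ge2-e^{q\tau/2}\ge e^{-q\tau},$$
so $f_q\le f_{q/2}+3\Delta$. Otherwise $f_q\le2q\Delta$. In both cases $f_q\le f_{q/2}+2q\Delta$, and summing gives (A.4).

*Step 2: hypercontractivity.* Put $\gamma=16Rv^2/\delta_{\min}^2$. By (2.4), $D\gamma\le1/(32R^2T)$ and $v\le1/8$.

Consider one symbol with an arbitrary law $\lambda$, and let $\lambda'=\lambda\mathcal T_{4v}\ge\delta/2$. Let $\nu\ge0$ have $\lambda'(\nu)=1$ and oscillation $\ell$. Then $\mathcal T_{4v}\nu$ has $\lambda$-mean one and oscillation $4v\ell$. Hoeffding's lemma and $x\le e^{x-1}$ give
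$$\log\|\mathcal T_{4v}\nu\|_{L^R(\lambda)}\le2Rv^2\ell^2.$$
The inequalities of Jensen and Pinsker give
$$\log\|\nu\|_{L^{1/(1-\gamma)}(\lambda')}\ge\gamma\,\lambda'(\nu\log\nu)\ge\gamma\delta_{\min}^2\ell^2/8=2Rv^2\ell^2.$$
So $\mathcal T_{4v}$ is a contraction from $L^{1/(1-\gamma)}(\lambda')$ to $L^R(\lambda)$. By Minkowski's inequality, this extends to products of such laws.

Let $G_a=\mathcal T_{4v}\nu_a(x'_a)$, so that $E[G_a|\mathbf x]=F_a$. Given $\mathbf x$, the law of $x_a'$ is a product. Therefore
$$E[G_a^R|\mathbf x]^{1/R}\le F_a^{1-\gamma}\|\nu_a\|_\infty^\gamma.$$
Since $z_a\le\|F_a\|_q$, it follows that $\|G_a\|_q\le e^{2D\gamma}\|F_a\|_q$ for $1\le q\le R$.

*Step 3.* Apply (A.4) to $G_a$ with $\Delta=8D\gamma\|F_a\|_R^2$. This gives $\|F_a\|_R^2\le z_a^2+\|F_a\|_R^2/(RT)$, and hence the first bound in (A.3). It also shows that $\|G_a-F_a\|_R\le Cz_a$.

For the second bound we use an inequality of Rio (2009): if $q\ge2$ and $E[V|U]=0$, then $\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$. Given $\mathbf x$, the variables $G_a-F_a$ are independent and centered. Adding them one at a time shows that the average $\bar G$ satisfies
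$$\|\bar G\|_q^2\le\|\bar F\|_q^2+CRN^{-2}\sum_az_a^2,\qquad2\le q\le R.$$
For $q=1$ the two norms are equal. Now apply (A.4) to $\bar G$. ∎

### A.3. Refining and truncating the protocol

Let $Q$ be the law under which all strings are iid from $\pi$ and independent of $(y,A)$. Then $dP/dQ=\prod_bL_y(x_{bA_b})$. Number the messages $U_1,\dots,U_{BT}$, and let $\Pi_t=(U_1,\dots,U_t)$. Below, $b$ denotes the speaker at step $t$, and $\mu$ denotes the $Q$-law of $\mathbf x_b$ given $\Pi_{t-1}$.

**Refinement.** The original message partitions the support of $\mu$ into at most $2^M$ cells. Decompose $\mu$ by Lemma A.1(b), and let the speaker post $l$ with probability $w_l\mu_l(\mathbf x_b)/\mu(\mathbf x_b)$. The index $l$ determines the original message, and the new conditional law is $\mu_l$.

From now on $U_t$ denotes this refined message. By induction, under $Q$ and given $\Pi_t$, the blocks are independent and have regular laws.

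The density of $(y,A,\Pi_t)$ under $P$ with respect to $Q$ is
$$\Lambda_t=\prod_{b'}E_Q[L_y(x_{b'a})\,|\,\Pi_t]\Big|_{a=A_{b'}},$$
where $y$ is held fixed inside the expectation. Let $\Lambda_t^-$ be $\Lambda_{t-1}$ without the factor of the speaker at step $t$. Let $\bar\Lambda_t=\pi(\Lambda_t^-)$ be its integral over $y$. Then $E_Q\bar\Lambda_t=1$. By Markov's inequality, the set
$$\mathcal Y_t=\{y:\Lambda_t^->e^D\bar\Lambda_t\}$$
has $\pi$-measure at most $e^{-D}$. It depends only on $(A,\Pi_{t-1})$.

**Truncation.** As in Raz (2019), we stop the analysis when a posterior becomes too concentrated. Define indicators $\chi_t$, which are functions of $(y,A,\Pi_{t-1})$. Put $\chi_0=1$. At step $t$, start from $\chi_t=\chi_{t-1}$ and apply three rules in order.

1. Set $\chi_t=0$ if $y\in\mathcal Y_t$.
2. Set $\chi_t=0$ if an earlier message was exceptional.
3. If now $\pi(\chi_t\Lambda_{t-1})<e^{-D}\bar\Lambda_t$, set $\chi_t=0$ for all $y$ at this $(A,\Pi_{t-1})$.

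Rule 3 removes $P$-probability at most $e^{-D}E_Q\bar\Lambda_t=e^{-D}$ per step. Rules 1 and 3 ensure that, for each $(A,\Pi_{t-1})$,
$$\sup_y\,\chi_t\Lambda_t^-\le e^{2D}\pi(\chi_t\Lambda_{t-1}).\tag{A.5}$$
This is the hypothesis of Lemma A.2 for $a=A_b$ and $\nu_a=\chi_t\Lambda_t^-$. That hypothesis is preserved by nonnegative combinations of such functions with the same $a$.

Here is a first consequence. Let $f_a(\mathbf x_b)\in[0,1]$ be functions determined by $\Pi_{t-1}$. Then
$$E_P[\chi_tf_{A_b}(\mathbf x_b)]\le C\,E_P[\chi_t\,\mu(f_{A_b})]+Ce^{-R}.\tag{A.6}$$
To see this, let $\nu_a$ be the average of $\chi_t\Lambda_t^-$ over all $A$ with $A_b=a$. The left side equals $E_Q[N_b^{-1}\sum_a\mu(F_af_a)]$. By Hölder's inequality and (A.3),
$$\mu(F_af_a)\le Cz_a\,\mu(f_a)^{1-1/R}\le Cz_a[\mu(f_a)+e^{-R}].$$
Averaging gives (A.6).

### A.4. Little is revealed about the needles

Define the cost of step $t$ at position $a$ by
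$$c_{t,a}(x)=\mathrm{KL}\big(Q(U_t\in\cdot\,|\,x_{ba}=x,\Pi_{t-1})\,\big\|\,Q(U_t\in\cdot\,|\,\Pi_{t-1})\big).$$
Let $\bar c_{t,a}$ be the mean of $c_{t,a}(x_{ba})$ under $\mu$.

**Lemma A.3.** $\displaystyle E_P\sum_t\chi_t\,\bar c_{t,A_b}\le J:=CT^3R^3(M+R)\,\omega.$

**Proof.** *Step 1: total cost of one message.* The quantity $\bar c_{t,a}$ is a mutual information. So it is at most the expected divergence from $\pi$ of the updated marginal of $x_{ba}$. These divergences sum to at most the divergence of the whole block.

If no earlier message was exceptional, Lemma A.1(b) and (A.1) then give $\sum_a\bar c_{t,a}\le2T(M+R)$. In that case put
$$\varepsilon_{t,a}=\frac{\bar c_{t,a}}{2RT^2(M+R)},$$
and otherwise put $\varepsilon_{t,a}=0$. In either case $\sum_a\varepsilon_{t,a}\le1/(RT)$. Abbreviate $\varepsilon_t=\varepsilon_{t,A_b}$, and let $\Theta_t=\chi_t\prod_{t'<t}(1+\varepsilon_{t'})$.

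*Step 2: one-step bounds.* For a set $S$ of players and positions $a_S$, define
$$Z_t(a_S)=E_Q[\Theta_t\Lambda_{t-1}\,|\,\Pi_{t-1},A_S=a_S].$$
Fix $S\not\ni b$ and $a_S$, and write $N=N_b$. Put $z_a=Z_t(a_S,a)$, where we also condition on $A_b=a$. Put $\|z\|=(N^{-1}\sum_az_a^R)^{1/R}$. Then $Z_t(a_S)=\bar z\le\|z\|$ and $\max_az_a\le2\|z\|$.

Let $\nu_a$ be the average of $\Theta_t\Lambda_t^-$ over all $A$ with $A_S=a_S$ and $A_b=a$. The factors $1+\varepsilon_{t'}$ do not depend on $y$. So by (A.5), Lemma A.2 applies, with $\mu(F_a)=z_a$.

Let $\mu'$ be the updated law of the block, whose conditional mean under $Q$ is $\mu$. Since $\chi_{t+1}\le\chi_t$, we have $Z_{t+1}(a_S,a)\le(1+\varepsilon_{t,a})\mu'(F_a)$. Jensen's inequality and the first bound in (A.3) give
$$\frac1N\sum_aE_Q[Z_{t+1}(a_S,a)^R\,|\,\Pi_{t-1}]\le e^{2/T}\|z\|^R.\tag{A.7}$$
Next apply the second bound in (A.3) to the functions $(1+\varepsilon_{t,a})\nu_a$. Their means $(1+\varepsilon_{t,a})z_a$ have average at most $\bar z+2\|z\|/N$. Therefore
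$$E_Q[Z_{t+1}(a_S)^R\,|\,\Pi_{t-1}]\le\big(\bar z^2+CR^2\|z\|^2/N\big)^{R/2}.$$
If $N\ge R^3$, the mean value theorem turns this into
$$E_Q[Z_{t+1}(a_S)^R\,|\,\Pi_{t-1}]\le\bar z^R+C_1R^3\|z\|^R/N.\tag{A.8}$$
If $N<R^3$, (A.8) follows from (A.7) and Jensen's inequality, provided $C_1\ge e^2$.

*Step 3: a potential.* Bound (A.8) for $S$ involves the larger set $S\cup\{b\}$, so we sum over all sets. Define weights backward from $\lambda_{b',BT+1}=1/N_{b'}$. At step $t$, only the weight of the speaker changes:
$$\lambda_{b,t}=e^{2/T}\lambda_{b,t+1}+C_1R^3/N_b.$$
Each player speaks $T$ times, so $1/N_{b'}\le\lambda_{b',t}\le CTR^3/N_{b'}$. Let
$$\Xi_t=\sum_S\Big(\prod_{b'\in S}\lambda_{b',t}\Big)\operatorname{Ave}_{a_S}Z_t(a_S)^R .$$
Pair each $S\not\ni b$ with $S\cup\{b\}$. By (A.7) and (A.8), $\Xi_t$ is a $Q$-supermartingale. Since $Z_1\le1$,
$$E_Q\Xi_t\le\prod_{b'}(1+\lambda_{b',1})\le e^{CTR^3\omega}.$$
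The term $S=\{b\}$ alone shows that $\max_aZ_t(a)^R\le N_b^2\,\Xi_t$. Hence $E_Q\max_aZ_t(a)\le2e^{CTR^2\omega}$.

*Step 4.* We have $E_P[\Theta_t\varepsilon_t]=E_Q[N_b^{-1}\sum_a\varepsilon_{t,a}Z_t(a)]$. By telescoping,
$$E_P\prod_t(1+\chi_t\varepsilon_t)=1+\sum_tE_P[\Theta_t\varepsilon_t]\le1+\frac{2\omega}{R}e^{CTR^2\omega}\le e^{C'TR^2\omega}.$$
Now use Jensen's inequality and $\log(1+x)\ge x/2$ on $[0,1]$. This gives $E_P\sum_t\chi_t\varepsilon_t\le CTR^2\omega$. Multiplying by $2RT^2(M+R)$ proves the lemma. ∎

### A.5. From the needles to the labels

Let $\xi_b=x_{bA_b}$. The next lemma is a form of the distributed data processing inequality of Braverman et al. (2016).

**Lemma A.4.** *Fix $A$. Suppose that the probability of each value of a finite random variable $\Pi$, given $(y,\xi)$, has the form $\prod_bf_b(\xi_b)$. Then $\mathrm I(y;\Pi)\le Cv^2\,\mathrm I(\xi;\Pi|y)$.*

**Proof.** Let $P_y$ be the law of $\Pi$ given $y$, and let $y^{(i)}$ be $y$ with coordinate $i$ redrawn. Independence of the labels and convexity give
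$$\mathrm I(y;\Pi)\le\sum_i\mathrm I(y_i;\Pi|y_{-i})\le\sum_iE\,\mathrm{KL}(P_y\|P_{y^{(i)}}).$$
Write the likelihood ratio of the symbol $\xi_{bi}$, under $y^{(i)}$ against $y$, as $1+g(\xi_{bi})$. Then $g$ is centered under $y$, and $|g|\le2v/\delta_{\min}\le1/2$. By the product form,
$$\frac{dP_{y^{(i)}}}{dP_y}=\prod_b(1+\Delta_{bi}),\qquad\Delta_{bi}=E[g(\xi_{bi})\,|\,y,\Pi].$$
Each $\Delta_{bi}$ is centered under $P_y$, and $-\log(1+\Delta)\le-\Delta+\Delta^2$ for $|\Delta|\le\frac12$. So the $i$th term above is at most $\sum_bE\Delta_{bi}^2$.

By Pinsker's inequality, $E\Delta_{bi}^2\le Cv^2\mathrm I(\xi_{bi};\Pi|y)$. The symbols $\xi_{bi}$ are independent given $y$, so these informations sum to at most $\mathrm I(\xi;\Pi|y)$. ∎

### A.6. Completion of the proof

Lemma A.3 controls the cost only while $\chi_t=1$. That event depends on $y$, so stopping on it would destroy the product form in Lemma A.4. We use a random clock instead.

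Fix $\beta>0$, and write $c_t=c_{t,A_b}(\xi_b)$. Before step $t$, toss an auxiliary coin with head probability $\min\{1,c_t/\beta\}$. Let $\zeta$ be the first step with a head, and set $\zeta=BT+1$ if there is none. Put $\Pi^*=(\zeta,\Pi_{\zeta-1})$.

Given $A$, each coin and each message depends only on the past and the speaker's block. The decoys are independent across players. So Lemma A.4 applies to $\Pi^*$.

We bound $\mathrm I(\xi;\Pi^*|y,A)$ by the chain rule. The coins contribute at most the entropy of $\zeta$, which is at most $R$. Under $P$, the law of $U_t$ given $(y,A,\xi,\Pi_{t-1})$ is the first argument of the divergence that defines $c_t$. So message $t$ contributes at most
$$E_P[1\{\zeta>t\}\,c_t]\le\beta P(\zeta=t).$$
Hence $\mathrm I(y;\Pi^*|A)\le Cv^2(\beta+R)$.

Put $\mathcal Y_{BT+1}=\hat{\mathcal Y}$ and $\mathcal Y^*=\bigcup_{t\le\zeta}\mathcal Y_t$. This set is a function of $(A,\Pi^*)$, and $\pi(\mathcal Y^*)\le(BT+1)e^{-D}\le e^{-3D/4}$. Since $y$ is independent of $A$, Fano's inequality gives
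$$P(y\in\mathcal Y^*)\le\frac{Cv^2(\beta+R)+\log2}{3D/4}\le\frac{Cv^2\beta}{D}+\frac CR.$$

Suppose $y\in\hat{\mathcal Y}$ but $y\notin\mathcal Y^*$. Then $\zeta\le BT$, and Rule 1 has not acted up to step $\zeta$. So one of the following events occurs.

- Rule 3 acts. This has probability at most $BTe^{-D}$.
- An exceptional message is sent while $\chi_t=1$. By (A.6) and Lemma A.1(b), this has probability at most $CBTe^{-R}$.
- A head occurs while $\chi_t=1$. By (A.6) and Lemma A.3, this has probability at most $CJ/\beta+CBTe^{-R}$.

Altogether, $P(y\in\hat{\mathcal Y})\le C/R+Cv^2\beta/D+CJ/\beta$. Taking $\beta=\sqrt{JD}/v$ proves Theorem 2.3. ∎

## Appendix B: Proof of Lemmas 2.1–2.3

The scores and normalized columns do not depend on the nuisance parameters. So we work in the reference instance, and write $V_i$ for the entries of a column.

### B.1. Proof of Lemma 2.1

We have $EH_l(V_1)=\tilde u^lh_l(m)$. Here $\tilde u=u/\sqrt{1+u^2}$ with unknown variances, and $\tilde u=u$ with known variances. Therefore
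$$\bar g_m/\phi=\sum_{l\ge0}\tilde u^lh_l(m)H_l/l!.$$
The standard bounds $|h_l(m)|\le C^l\sqrt{l!}$ and $\|H_l\|_{L^a(\phi)}\le(a-1)^{l/2}\sqrt{l!}$, for $a\ge2$, give the first claim.

Let $\Delta=\bar g_m/\phi-1$. For fixed $\lambda>0$, Taylor expansion gives
$$\int(1+\Delta)^{1+\lambda}\phi=1+\tfrac12\lambda(1+\lambda)\,\frac{h_d(m)^2u^{2d}}{d!}\,(1+o(1)).$$
By Markov's inequality, the probability in the lemma is at most $\Gamma^{-\lambda}p^{\lambda(1+\lambda)r+o(1)}$. If $r>0$, the choice $\lambda=\sqrt{(1-\vartheta)/r}$ makes this $p^{-(1-\vartheta)-\lambda c+o(1)}$. If $r=0$, take $\lambda=1/c$. ∎

### B.2. Proof of Lemma 2.2

Given the profiles, the rows are iid with sub-Gaussian entries. By Bernstein's inequality and a union bound, the following holds with probability tending to one. For $n'=n$, and in part (b) also for $n'=n_0$, all first and second empirical moments on the first $n'$ subjects are within $C\sqrt{\log p/n'}$ of their means.

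(a) Let $\mathcal F_j$ be the marginal CDF of feature $j$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the moment bound, uniformly in $j$,
$$\big|\psi_j-\sqrt n\,\|\mathcal F_j-\Phi\|_\infty\big|\le C\sqrt{\log p}.$$
A useless feature has $\mathcal F_j=\Phi$. For a useful one, Lemma 2.1 gives $\mathcal F_j-\Phi=-h_d(m_j)u^dH_{d-1}\phi/d!+O(u^{d+1})$ uniformly. Since $r=\infty$, we have $\sqrt n\,u^d\gg\sqrt{\log p}$, and (a) follows.

(b) By the moment bound, uniformly over $j\ne j'$,
$$\frac1{n'}\sum_{i\le n'}W_i(j)W_i(j')=\frac{u^2}{1+u^2}\langle m_j,m_{j'}\rangle+O\Big(\frac{u^2}{\log^{3/2}p}\Big).$$
The inner product is bounded away from zero if both features are useful, and is zero otherwise.

(c) For $l\ge1$ we have $E[H_l(V_i)|y_i]=O(u)$. So, given the labels, $\sum_iH_l(V_i)$ has mean $n\tilde u^lh_l(m)+o(\sqrt n)$ for a useful feature, and mean zero for a useless one. Its variance is $(1+o(1))\,n\,l!$.

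Outside an event of probability smaller than any power of $p$, we have $\max_i|V_i|\le\log p$ and $|\sum_iH_l(V_i)|\le L_p\sqrt n$ for $1\le l\le d$. The sample mean and standard deviation are then within $L_p/\sqrt n$ of $0$ and $1$.

Expand to second order in these two quantities, using $H_d'=dH_{d-1}$ and $xH_d'=dH_d+d(d-1)H_{d-2}$. Since $d\ge3$,
$$\sum_iH_d(W_i)=\sum_iH_d(V_i)+O(L_p).$$
After division by $\sqrt{n\,d!}$, the sum on the right has variance $1+o(1)$. Its mean is zero for a useless feature. If $|h_d(m)|=\kappa$, its mean has absolute value $(\sqrt{2r}+o(1))\sqrt{\log p}$. Cramér's moderate deviation theorem, applied to the independent summands truncated at $|V_i|\le\log p$, gives both probabilities. ∎

### B.3. Proof of Lemma 2.3

Condition on the labels and profiles. We may assume that all class counts and profile counts are $(1+o(1))$ times their means. The columns $W(j)$ are now independent. A useless column has $E[W(j)W(j)']=P_0$.

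For a useful column, let $\xi_j$ be the unit vector along $P_0(m_j(y_i))_{i\le n}$. Then
$$W(j)=\sqrt{n-1}\,\frac{\lambda_j\xi_j+z}{\|\lambda_j\xi_j+z\|},\qquad z\sim N(0,P_0),\quad\lambda_j^2\sim nu^2 .$$
Note that $1\ll nu^2\ll n$. By rotational symmetry about $\xi_j$, and because the trace is fixed, we have in spectral norm
$$E[W(j)W(j)']-P_0=a_j\xi_j\xi_j'+O(u^2),\qquad a_j\sim nu^2 .$$

Let $G_0=\sum_ja_j\xi_j\xi_j'$, summed over the useful features. The profiles span a space of dimension $K-1$. So the range of $G_0$ is the space of centered vectors that are constant on classes, and its nonzero eigenvalues have order $snu^2$.

The matrix Bernstein inequality (Tropp, 2012) applies to a sum of independent centered symmetric $n\times n$ matrices with norms at most $\ell$ and total variance at most $\tau^2$ in spectral norm. It says that the sum has norm $O(\tau\sqrt{\log n}+\ell\log n)$ with probability tending to one. Here $\ell\le n$ and $\tau^2\le Cn(|S|+snu^2)$. Therefore
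$$\|\hat G_S-G_0\|\le L_p\Big(\sqrt{n(|S|+snu^2)}+n+su^2\Big)\le p^{-c}snu^2.$$
The last step uses (2.1) and $|S|\le p^{-c'}ns^2u^4$, which holds for both choices of $S$. Weyl's inequality gives the claim about eigenvalues.

By the Davis–Kahan theorem, the matrix of leading eigenvectors is within $o(1)$, in Frobenius norm, of an orthonormal basis $U$ of the range of $G_0$. The matrix $U$ has one distinct row for each class, and these rows are at least $2/\sqrt n$ apart (Jin and Wang, 2016, Lemma 2.1).

Since $U$ is a feasible $k$-means fit, the optimal fit is also within $o(1)$ of $U$. So all but $o(n)$ of its rows lie at distance less than $1/\sqrt n$ from their class row. The fit has at most $K$ distinct rows, and every class has order $n$ members. Hence these subjects are clustered correctly. ∎

## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* **1**.

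Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* **56**.

Birnbaum, A., Johnstone, I., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* **41**.

Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. and Zhang, J. (2024). A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

Brennan, M. and Bresler, G. (2019). Average-case lower bounds for learning sparse mixtures, robust estimation and semirandom adversaries. Preprint.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* **41**.

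Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.* **52**.

Fan, J., Liu, H., Wang, Z. and Yang, Z. (2018). Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

Fei, Y., Minzer, D. and Wang, S. (2025). Multi-pass streaming lower bounds for approximating Max-Cut. Preprint.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *Ann. Statist.* **45**. arXiv:1502.06952.

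Jin, J. and Wang, W. (2016). Influential Features PCA for high dimensional clustering. *Ann. Statist.* **44**. arXiv:1407.5241.

Löffler, M., Wein, A. and Bandeira, A. (2022). Computationally efficient sparse clustering. *Inf. Inference* **11**.

Lovett, S. and Zhang, J. (2023). Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Ann. Statist.* **41**.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* **43**.

Raz, R. (2019). Fast learning requires good memory: a time-space lower bound for parity learning. *J. ACM* **66**.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

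Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.* **45**.

Witten, D. and Tibshirani, R. (2010). A framework for feature selection in clustering. *J. Amer. Statist. Assoc.* **105**.
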